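# Under Quadratic Residuosity, Extracting DNF Rules from Neural Networks Is as Hard as Learning Them from Samplable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rule extraction rests on the hope that a network is a better source of rules than the examples alone. This article shows that for rules in disjunctive normal form (DNF), and in the worst case over networks, this hope fails under a standard cryptographic assumption. Let a network with one hidden layer be equivalent, on every input, to an unknown set of $s$ rules, and let the data come from an unknown sampling circuit of size $s$. An extractor receives examples, the weights, and the network's complete decision diagram, the last two having total length $m$. It may return any circuit that has high fidelity on the data and length $\mathrm{poly}(s)\,m^{1-\varepsilon}$.

Assuming that quadratic residuosity is hard, a polynomial-time extractor exists if and only if DNF formulas are learnable in polynomial time from random examples alone, on the same class of distributions. Under that assumption, sufficient reasons, counterfactuals, and all other queries that a decision diagram answers efficiently do not affect polynomial-time learnability of DNF on these distributions. A second reduction needs no assumption. It turns any such extractor, even one only slightly better than guessing, into an algorithm that learns $k$-juntas from uniform examples in time $F(k)\,n^{O(1)}$.

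**Index Terms**—Rule extraction, decision diagrams, sufficient reasons, model distillation, DNF learning, quadratic residuosity.

## I. INTRODUCTION

A large neural network may compute a simple function. Rule extraction tries to find the simple description when one exists. Its methods are usually classified by the access they have to the network [1]. *Pedagogical* methods, such as TREPAN [2], only query it. *Decompositional* methods read its weights, and *eclectic* methods do both.

Chorowski and Zurada [3] proved that extracting understandable rules with perfect fidelity is NP-hard, and proposed to demand fidelity only near the data. Their method, LORE, derives a valid partial rule from each sample, merges the rules into a decision diagram, and simplifies the result. Later work compiles whole networks into diagrams [4] and uses verifiers to find valid partial rules, now called sufficient reasons [5].

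The hardness proofs in [3], like recent ones for perturbed networks [6], exploit the difficulty of *reasoning about* a network. They leave open the question on which this program depends. Suppose that reasoning is free, that fidelity matters only on the data, and that a short rule set describes the network exactly. Does having the network make a short description easier to find?

Sometimes it appears to. Queries suffice in polynomial time when both classes have short rule sets [7], when the data are uniform [8], or when the diagram is small in a known ordering [9]. No comparable algorithms using only examples are known. Boix-Adserà [10] formalized distillation and gave cases in which it is much cheaper than the known ways of learning from scratch.

For general DNF rules, the closest result is due to Angluin and Kharitonov [11]: if secure signatures exist, membership queries do not help. Learning from examples is in turn hard under assumptions on local pseudorandom generators [12]. Their argument is confined to pedagogical methods. It signs the examples and makes the function constant on unsigned inputs. A learner that can ask whether a partial rule is valid can forge signatures one bit at a time. Such questions are the basic step of LORE. They already appear in Valiant's original model [13] and were studied further in [14]. Feldman [15] proved NP-hardness of learning DNF with queries when the output must itself be a DNF, which does not exclude other output formats.

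We answer the question for every output format, and for an extractor that knows the function completely. Assuming quadratic residuosity, and on distributions with small samplers, *extraction is equivalent to learning from examples* (Theorem 1). Without any assumption, extraction would give a fixed-parameter algorithm for learning juntas (Theorem 2). Compared with [11], we allow far more access, at the price of a stronger assumption and the restriction to samplable data. The results concern extractors that work for all networks. Our hard networks are constructed, not obtained by gradient descent.

The difficulty lies in the promise of exact equivalence. If the short rule set had to match the network only on a training set, the learner could hand over a network that memorizes its sample. But a function with a short DNF has a short description, so it cannot store a long random sample. We construct short DNFs whose *entire list of falsifying inputs* looks as though it does.

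The construction adapts ideas from zero-knowledge proofs. Proofs that are unique for each witness were obtained from quadratic residuosity by Lepinski, Micali and shelat [16]. Our gate test, and the reuse of one random string under many moduli, follow Blum et al. [17]. The alternative witness follows Feige, Lapidot and Shamir [18]. We prove the version we need in full. To our knowledge, its use to eliminate all access to a target function is new.

## II. DETAILED DESCRIPTION OF THE REDUCTION

The reduction is outlined in Fig. 1. The learner wraps each of its examples in a long *record* and builds a network from the records. It then asks the extractor to compress that network. The network need not have a short rule set, but the extractor cannot tell it from one that does.

```
fun learn(s)
  for all nodes v of a binary tree of depth d do
    X_v ← (moduli for the two children, a fresh example)
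    π_v ← certificate of X_v under the modulus of v
  end for
  Z ← records of the leaves whose example has label 0
  h ← extract(network and diagram that are 0 exactly on Z)
  return the best of the functions x ↦ h(record_b(x))
```

Fig. 1. Outline of the reduction from learning to extraction.

### A. Learners and extractors

A *rule* is a conjunction of literals, called its antecedents. A *rule set* is a disjunction of rules. A *network* has one hidden layer of threshold units, a threshold output, and integer weights.

**Definition 1.** An *$s$-task* is a pair $(\varphi,D)$. Here $\varphi$ is a set of at most $s$ rules on $n\le s$ Boolean features, and $D$ is the output distribution of a circuit $G$ of size at most $s$, inputs included, fed with uniform bits. The *error* of a function $h$ is $\Pr_{x\sim D}[h(x)\ne\varphi(x)]$.

**Definition 2.** A *learner* receives $s$ and independent examples $(x,\varphi(x))$ with $x\sim D$. On every $s$-task it runs in time $\mathrm{poly}(s)$ and, with probability at least $3/4$, returns a circuit of error at most $1/s$.

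**Definition 3.** A *model* of $\varphi$ is a network that computes $\varphi$ on all inputs, together with the reduced ordered decision diagram of $\varphi$ for the natural ordering. An *extractor* receives $s$, examples, and a model of bit length $m$. For every $s$-task and every model, it runs in time $\mathrm{poly}(s,m)$ and, with probability at least $3/4$, returns a circuit of error at most $1/s$ and bit length at most
$$\mathrm{poly}(s)\,m^{1-\varepsilon}.$$
Here $\varepsilon\in(0,1)$ is any fixed constant.

Neither algorithm is given $G$. Higher accuracy is obtained by increasing $s$, and for the same reason we may assume that $s$ is large. Some compression must be required, since otherwise the extractor could return the diagram it was given.

Let $\mathrm{Gen}$ use $\mathrm{poly}(s)$ coins to draw random $s$-bit primes $p\equiv3$ and $q\equiv7\pmod 8$, and put $N=pq$. It tests primality deterministically. If its search fails, which has probability $2^{-\Omega(s)}$, it returns $p=3$, $q=7$.

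Let $J_N$ be the group of residues with Jacobi symbol $+1$. Let $\chi:J_N\to\mathbb F_2$ be $0$ on squares and $1$ elsewhere. We use these standard facts:

- $\chi$ is a homomorphism, $\chi(-1)=1$, and $2$ has Jacobi symbol $-1$.
- Every square in $J_N$ has exactly one square root that lies in $J_N$ and is below $N/2$. We call it the *canonical root*.
- Jacobi symbols are efficiently computable from $N$. The value of $\chi$ and canonical roots are efficiently computable from the factors.

**Assumption QR** [19]**.** For $N$ drawn by $\mathrm{Gen}$ and a uniform square $z\in J_N$, the pairs $(N,z)$ and $(N,-z)$ are *indistinguishable*. That is, circuits of polynomial size tell them apart with advantage smaller than every inverse polynomial.

**Theorem 1.** *Under Assumption QR, an extractor exists if and only if a learner exists. The same holds when "polynomial" is replaced by "quasi-polynomial" in Definitions 2 and 3 and in the assumption.*

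The rest of this section proves the theorem. The assumption concerns circuits, so our distinguishers may have $\varphi$ and $G$ built in, and all estimates hold uniformly over $s$-tasks.

### B. Functions given by a list of exceptions

For $Z\subseteq\{0,1\}^\nu$, let $f_Z$ be $0$ on $Z$ and $1$ elsewhere.

**Lemma 1.** *From a list $Z$ of at most $M$ strings, a model of $f_Z$ of length $M\cdot\mathrm{poly}(\nu,\log M)$ can be built in polynomial time.*

*Proof:* Give each $z\in Z$ a hidden unit with weights $2z_i-1$ and threshold $\sum_i z_i$. This unit fires only on $z$. Let the output fire when no hidden unit does. The prefix tree of $Z$ is an ordered diagram for $f_Z$ with at most $\nu M+2$ nodes, and it can be reduced in polynomial time. ∎

The same bound holds for every feature ordering. Choosing a good ordering therefore plays no part in what follows.

### C. Evaluating a circuit on hidden bits

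Let $R(X,\omega,w)$ be a circuit of size $\mathrm{poly}(s)$ made of binary AND, XOR and NOT gates. We call $X$ its public input, $\omega$ its coins, and $w$ its witness. We express the statement $R=1$ by linear equations in a *hidden string* $\mu\in\mathbb F_2^t$. This string consists of:

- a prefix, which serves as $\omega$;
- a mask $\mu_g$ for every witness bit and every AND gate $g$;
- two *blocks* for every AND gate, each a sequence $r_1,\dots,r_s$ of vectors in $\mathbb F_2^2$.

The string is *good* if all four vectors occur in every block. A uniform string is good with probability $1-2^{-\Omega(s)}$.

An *annotation* $e$ consists of a bit $e_g$ for every mask and, for every block, labels $(\alpha_i,\beta_i)\in\mathbb F_2^2$ for $i\le s$. In every block we require that some $\beta_i$ equals $1$, and that the first such index $i_0$ has $\alpha_{i_0}=0$.

Given $X$ and $e$, assign to each wire an affine function of $\mu$. Public inputs are constants, and coins are the corresponding bits of $\mu$. A witness bit or AND output $g$ gets $e_g+\mu_g$. The remaining wires follow by linearity.

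An AND gate with inputs $A,B$ and output $C$ has two *test vectors*,
$$(A,\;C+1)\qquad\text{and}\qquad(A+1,\;B+C+1).\tag{1}$$
Both are nonzero exactly when $C=AB$. Attach one block to each test vector $v$ and impose
$$r_i=\alpha_i v+\beta_i r_{i_0},\qquad i=1,\dots,s.\tag{2}$$
Let $\mathrm{Eq}(X,e)$ consist of the equations (2) for all blocks, and of the equation setting the output wire to $1$. For fixed $X$ and $e$, these are affine equations in $\mu$. Their number depends only on $R$ and $s$.

**Lemma 2.**

*(a) Let $\mu$ be good, with prefix $\omega$. The annotations $e$ for which $\mu$ satisfies $\mathrm{Eq}(X,e)$ are in bijection with the witnesses $w$ such that $R(X,\omega,w)=1$. The annotation $e(X,\mu,w)$ belonging to $w$ is efficiently computable.*

*(b) There is a distribution $\mathcal E$ on annotations, independent of $X,\omega,w$, with the following property. Suppose that $R(X,\omega,w)=1$ and that $\mu$ is uniform among good strings with prefix $\omega$. Then $(\mu,e(X,\mu,w))$ can be generated by first drawing $e\sim\mathcal E$ and then sampling $\mu$ efficiently from $(e,X,\omega,w)$. The distribution $\mathcal E$ is efficiently samplable up to error $2^{-\Omega(s)}$.*

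*Proof:* (a) Suppose that (2) holds in a block containing all four vectors. Then $v$ and $r_{i_0}$ form a basis, so $v\ne0$. Moreover $\beta_i=1$ exactly when $r_i\notin\{0,v\}$. Hence $v$ and the block determine $i_0$, and then all labels.

Conversely, let $v\neq0$ and let $i_0$ be the first index with $r_{i_0}\notin\{0,v\}$. The coordinates of the $r_i$ in the basis $(v,r_{i_0})$ are admissible labels satisfying (2).

By (1), the bits $e_g$ therefore extend to a satisfying annotation exactly when the wire values form a correct accepting computation, and the extension is unique. Such computations correspond to accepted witnesses.

(b) The triple $(X,\omega,w)$ fixes all wire values and test vectors. Each $e_g$ is a fixed value plus a uniform mask. It is therefore uniform, and it determines the mask.

Fix a test vector $v\ne0$. Blocks containing all four vectors correspond bijectively to pairs consisting of an admissible label sequence in which all four labels occur and a vector $v^*\notin\{0,v\}$. The correspondence is $r_i=\alpha_iv+\beta_iv^*$. Thus the label sequence is uniform on a set that does not depend on $v$, and the block is recovered by choosing $v^*$ at random. Different masks and blocks are independent.

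To sample a label sequence, draw a uniform block and label it with respect to $v=(1,0)$. ∎

### D. Certificates

A *reference string* $\rho$ is a list of $t$ integers of $3s$ bits each. Given a modulus $N$, put
$$y_j=\rho_j,\quad 2\rho_j,\quad\text{or}\quad 1\pmod N,$$
according as the Jacobi symbol of $\rho_j$ is $+1$, $-1$ or $0$. The hidden string of $(N,\rho)$ is given by $\mu_j=\chi(y_j)$.

Suppose that $N$ has $s$-bit factors and $\rho$ is uniform. Up to statistical error $2^{-\Omega(s)}$, the pair $(\rho,y)$ can then be generated backwards without the factors. Draw each $y_j$ uniformly from $J_N$, take $y_j$ or $y_j/2$ with equal probability, and lift the result to a random $3s$-bit integer. In particular, $\mu$ is nearly uniform.

**Definition 4.** A *certificate* of $X$ under $(N,\rho)$ consists of an annotation $e$ and, for each equation $\sum_{j\in I}\mu_j=c$ of $\mathrm{Eq}(X,e)$, the canonical root of
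$$(-1)^c\prod_{j\in I}y_j.\tag{3}$$

Certificates have a fixed length and can be checked without factoring $N$. The root of (3) exists exactly when the equation holds, and it is then unique. By Lemma 2(a), *if $\mu$ is good, every accepted witness has exactly one certificate, and there are no other certificates*. The certificate of a witness is computable from the factors of $N$. If $\mu$ is not good, we let this computation return zeros.

**Lemma 3.** *Fix a circuit $H$ of polynomial size and witnesses $w_A,w_B$ such that, for all $\omega,\omega'$,*
$$R(H(\omega),\omega,w_A)=R(H(\omega),\omega',w_B)=1.$$
*Draw $N$ by $\mathrm{Gen}$ and $\rho$ uniformly, and consider two experiments.*

- *Bound: $\omega$ is the prefix of the hidden string, and $\pi$ is the certificate of $H(\omega)$ for $w_A$.*
- *Free: $\omega$ is uniform and independent of $(N,\rho)$, and $\pi$ is the certificate of $H(\omega)$ for $w_B$.*

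*Under Assumption QR, the two distributions of $(N,\rho,\omega,\pi)$ are indistinguishable.*

*Proof:* We are given $N$ and $z\in J_N$. Draw $\omega,\omega'$ independently and uniformly, put $X=H(\omega)$, and draw $e\sim\mathcal E$. By Lemma 2(b), sample $\mu$ from $(e,X,\omega,w_A)$ and $\mu'$ from $(e,X,\omega',w_B)$. Both strings satisfy $\mathrm{Eq}(X,e)$.

Let $\delta_j\in\{0,1\}$ indicate that $\mu_j\ne\mu'_j$. With independent uniform $u_j\in J_N$, set
$$y_j=(-1)^{\mu_j}z^{\delta_j}u_j^2,$$
and generate $\rho$ backwards from $y$.

Consider an equation $\sum_{j\in I}\mu_j=c$ of $\mathrm{Eq}(X,e)$. Since both strings satisfy it, the integer $\sum_{j\in I}\delta_j$ is even. The canonical root of (3) is therefore whichever of
$$\pm\,z^{\frac12\sum_{j\in I}\delta_j}\prod_{j\in I}u_j$$
is below $N/2$. This gives $\pi$ without the factors of $N$.

If $z$ is a square, the hidden string is $\mu$. It is a uniform good string with prefix $\omega$, and $e=e(X,\mu,w_A)$. If $z$ is not a square, the hidden string is $\mu'$. It is a uniform good string independent of $\omega$, and $e=e(X,\mu',w_B)$. In either case $y$ is uniform subject to its hidden string. Up to error $2^{-\Omega(s)}$, we have produced the bound experiment in the first case and the free experiment in the second. ∎

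### E. A tree of certificates

One reference string supplies hidden bits under many moduli. We use the hidden bits of each node to generate an example and the moduli of two children.

*1) The circuit:* Split the coins as $\omega=(\omega_0,\omega_1,\omega_2)$ and put
$$H_G(\omega)=\big(N(\omega_0),\,N(\omega_1),\,G(\omega_2)\big).$$
Here $N(\omega_i)$ is the modulus produced by $\mathrm{Gen}$ from the coins $\omega_i$.

Draw two further moduli $N_A,N_B$. Each has exactly one divisor congruent to $3$ modulo $8$, denoted $p_A$ and $p_B$ respectively. Encrypt a bit $a$ as $(-1)^au^2$ with $u$ uniform in the relevant group $J_N$, as in [19]. Let $c_A$ be the bitwise encryption under $N_A$ of a description of $G$, padded to a length depending only on $s$. Let $c_B$ encrypt one bit, the *flag*, under $N_B$.

The circuit $R$ has $N_A,N_B,c_A,c_B$ as fixed additional public inputs. It accepts $(X,\omega,w)$ if either

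1. $w$ divides $N_A$, $w\equiv3\pmod 8$, and $X=H_{G'}(\omega)$, where $G'$ is obtained by decrypting $c_A$ with $w$; or
2. $w$ divides $N_B$, $w\equiv3\pmod 8$, and $c_B$ decrypts to $1$.

It evaluates $G'$ with a universal circuit, treating malformed descriptions as constant. Its size is $\mathrm{poly}(s)$, and its wiring does not depend on $G$. *When the flag is $0$, each $\omega$ admits exactly one accepted pair $(X,w)$, namely $(H_G(\omega),p_A)$.*

*2) The tree:* Take a complete binary tree of depth $d\le s$, with $M=2^d$ leaves. Draw a modulus for the root and an independent uniform reference string for each level. Each node $v$ produces a public input $X_v=H_G(\omega_v)$ and a certificate $\pi_v$, under its own modulus and the reference string of its level. The first two components of $X_v$ are the moduli of its children, whose factors are computable from $\omega_v$. The third component is its example $x_v$.

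Nodes are of two kinds. A *bound* node takes $\omega_v$ to be the prefix of its hidden string and uses the witness $p_A$. A *free* node draws $\omega_v$ afresh and uses $p_B$, which requires flag $1$.

- In the *genuine tree*, the flag is $0$ and all nodes are bound.
- In the *simulated tree*, the flag is $1$, all nodes are free, and $c_A$ encrypts zeros.

The simulated tree uses $G$ only to draw the independent examples $x_v$. A learner can therefore build it.

*3) The records:* Let $V$ be a circuit of fan-in two that reads a leaf address $b\in\{0,1\}^d$ and pairs $(X_0,\pi_0),\dots,(X_d,\pi_d)$. It checks $\pi_0$ under the root modulus, and each later $\pi_\ell$ under the modulus selected by $b_\ell$ from $X_{\ell-1}$. The reference strings, the root modulus and $N_A,N_B,c_A,c_B$ are built into $V$.

The *record* of leaf $b$ consists of $b$, the pairs $(X_v,\pi_v)$ along its path, and the values of all gates of $V$ on this input.

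**Lemma 4.** *Except with probability $M2^{-\Omega(s)}$, the $M$ records of the genuine tree are exactly the falsifying inputs of a set $\psi$ of $\mathrm{poly}(s)$ rules, each with at most three antecedents. Moreover, a circuit of size $\mathrm{poly}(s)$ maps each address to its record. These polynomials do not depend on $d\le s$.*

*Proof:* The modulus of a node is independent of the reference string of its own level. If that modulus has $s$-bit factors, its hidden string is nearly uniform. Except with probability $2^{-\Omega(s)}$, that string is then good, and both children have moduli with $s$-bit factors. A union bound shows that all hidden strings are good, except with the stated probability. No independence between nodes is needed.

On this event, the uniqueness of certificates and the flag $0$ force $(X_0,\pi_0)$ to be the root's pair. This fixes the next modulus. By induction, $V$ accepts exactly one input for each address.

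Let $\psi$ have a rule for each incorrect combination of values at a gate of $V$, and a rule saying that the output of $V$ is $0$. Its falsifying inputs are the records.

Finally, given $p_A$ and the factors of the root modulus, the record of $b$ is computed by visiting only the $d+1$ nodes on its path. ∎

**Lemma 5.** *Under Assumption QR, and for $M=\mathrm{poly}(s)$, the complete lists of records of the genuine and simulated trees are indistinguishable.*

*Proof:* Start with the genuine tree and change the flag to $1$. The factors of $N_B$ have not been used, so Assumption QR hides this change.

Next make the nodes free one at a time, in breadth-first order. Consider the step at node $v$, and fix $N_A,N_B,c_A,c_B$. Either $v$ is the root or its parent is already free. Its modulus is therefore a fresh output of $\mathrm{Gen}$, whose factors are used only at $v$.

Given $(N,\rho,\omega,\pi)$ from Lemma 3, with $H=H_G$, $w_A=p_A$ and $w_B=p_B$, we build the tree as follows.

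- Use $N$ as the modulus of $v$ and $\rho$ as the reference string of its level. Put $\omega_v=\omega$ and $\pi_v=\pi$.
- Generate the remaining reference strings. Generate all other moduli on this and earlier levels together with their factors. Each of these nodes is the root or has a free parent, so their moduli are fresh. The parent of $v$ needs only $N$ to form its own public input and certificate.
- Compute all later levels from the known coins.

The result is the tree before the step in the bound experiment, and the tree after it in the free experiment. By Lemma 3 they are indistinguishable.

When all nodes are free, $p_A$ is no longer used. Given a challenge $(N_A,z)$, encode each bit $a$ of the description of $G$ as $z^au^2$. This encrypts $G$ if $z$ is not a square, and zeros if it is. So we may replace $c_A$ by an encryption of zeros.

We have reached the simulated tree in $2M+1$ indistinguishable steps. ∎

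### F. From an extractor to a learner

*Proof of Theorem 1:* A learner is an extractor that ignores the model. For the converse, suppose that an extractor exists, and fix an $s$-task $(\varphi,D)$.

In either tree, label the record of leaf $b$ by $\varphi(x_b)$, and let $Z$ be the set of records labelled $0$. In the genuine tree, on the event of Lemma 4,
$$f_Z=\psi\vee\varphi\qquad\text{on every input},\tag{4}$$
where $\varphi$ reads the positions holding the leaf's example. Thus $f_Z$, with the uniform distribution on records, is an $S$-task for some $S=\mathrm{poly}(s)$ that does not depend on $d$. We take $S\ge4s$.

By Lemma 1, the extractor's output on this task has length at most $K=\mathrm{poly}(s)\,M^{1-\varepsilon}$, again with a polynomial independent of $d$. Choose $M$ to be the least power of two such that
$$M\ge16s^2(K+s).\tag{5}$$
Then $M=\mathrm{poly}(s)$, and $d\le s$ for large $s$.

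Consider the following efficient test on a list of records. Build the model of $f_Z$ and run the extractor, within its time bound, with parameter $S$ and uniformly drawn labelled records. Accept if it returns a circuit $h$ of length at most $K$ that errs on at most $M/(4s)$ records.

The test accepts the genuine list with probability at least $3/4-o(1)$. By Lemma 5, it accepts the simulated list with probability at least $2/3$. The learner can run the test on the simulated list, since it needs only labelled examples.

It remains to show that $h$ generalizes, which is an Occam argument [20]. Fix all randomness of the simulated tree except the examples at the leaves. The record of leaf $b$ is then an efficiently computable function $\mathrm{rec}_b(x_b)$ of its own example alone. For a circuit $h$, put
$$h_b(x)=h(\mathrm{rec}_b(x)).$$

For fixed $h$, the $M$ events $h_b(x_b)\ne\varphi(x_b)$ are independent. By Hoeffding's inequality, their frequency falls more than $1/(4s)$ below the average error of the functions $h_b$ with probability at most $e^{-M/(8s^2)}$. There are fewer than $2^{K+1}$ circuits of length at most $K$. By (5), the probability that this happens for any of them is at most $e^{-s}$.

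With probability at least $3/5$, the extractor therefore returns an $h$ for which some $h_b$ has error at most $1/(2s)$. Repeat the procedure three times. Estimate the errors of all candidates to within $1/(4s)$, using $O(s^2\log M)$ fresh examples, and return the best. Its error is at most $1/s$ with probability at least $3/4$. The total time is $\mathrm{poly}(s)$.

In the quasi-polynomial case, (5) gives a quasi-polynomial $M$. We still have $d\le s$ and $M2^{-\Omega(s)}=o(1)$. The number of steps in Lemma 5 and the sizes of all distinguishers are quasi-polynomial, so the same proof applies. ∎

## III. CONSEQUENCES

Call an oracle about $\varphi$ an *explanation oracle* if a valid answer to each query can be computed in time polynomial in the query, the number of features, and the reduced diagram of $\varphi$. Examples include:

- evaluating a partial input as true, false or unknown;
- finding a sufficient reason from which no antecedent can be removed;
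- finding a nearest input of the opposite class;
- counting the inputs of each class covered by a rule;
- checking that every rule in a proposed set is valid.

**Corollary 1.** *Assume QR. If $s$-tasks can be learned in time $\mathrm{poly}(s)$ from examples and any fixed collection of explanation oracles, then they can be learned in time $\mathrm{poly}(s)$ from examples alone.*

*Proof:* Answer the queries using the diagram. The resulting algorithm runs in time $\mathrm{poly}(s,m)$ and has output length $\mathrm{poly}(s)$, so it is an extractor. ∎

This covers every polynomial-time way of merging and generalizing partial rules obtained from such oracles, even when a complete verifier is available at no cost.

**Corollary 2.** *Theorem 1 remains true when $\varphi$ in Definition 1 is a network of bit length at most $s$. Thus, under QR and on samplable data, compressing a network that equals a small one is equivalent to learning small networks from examples.*

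*Proof:* The form of $\varphi$ was used only to evaluate it and to write (4). A network for $\psi\vee\varphi$ is obtained by adding one hidden unit for each rule of $\psi$, with an output weight large enough to force the value $1$. ∎

Theorem 1 compares two problems. The next theorem gives evidence that extraction is hard without using Assumption QR.

A *$k$-junta* is a function of $n$ features that depends on at most $k$ of them. Learning juntas from uniform examples is a long-standing problem [21], for which the best exponent of $n$ known to us is about $0.6k$ [22]. Call an extractor *weak* if the error bound $1/s$ in Definition 3 is relaxed to $1/2-1/s$.

**Theorem 2.** *If a weak extractor exists, then there are a constant $c$ and a function $F$ such that $k$-juntas can be learned exactly, with probability at least $3/4$, from uniform examples in time $F(k)\,n^c$. The reduction needs the extractor's guarantee only for rule sets with at most $k+3$ antecedents per rule.*

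The proof is in Appendix A. When rules have boundedly many antecedents, one can extract them by testing all short rules against the diagram and covering the data greedily. The exponent of that search grows with the number of antecedents. By Theorem 2, a method with fixed exponents would remove the corresponding growth from junta learning.

Two features of the setting cannot be dropped if juntas are hard in this sense. Only one class is promised a short rule set, and the distribution is not uniform. If both classes have short rule sets, or if the data are uniform, the query algorithms of [7] and [8] are polynomial-time extractors. Learning from examples in either case still includes learning juntas.

## IV. CONCLUSIONS

Restricting fidelity to the data avoids the NP-hardness arguments of [3], and compiling the network into a diagram makes its partial rules easy to check. A further obstacle remains after both steps. Under quadratic residuosity, and on samplable data, finding any substantially shorter description of a network that equals a short DNF is as hard as learning DNF without the network.

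Unless DNF learning is itself easy, a successful method must therefore use more than the existence of a short rule set. It may rely on short rules for both classes, on the distribution of the data, or on the representations produced by training, as in [10].

We do not know whether Theorem 1 extends to distributions without small samplers, or whether one-way functions can replace quadratic residuosity. It also remains open whether similar hardness occurs in networks trained by gradient descent.

## APPENDIX A
## PROOF OF THEOREM 2

We use the unknown junta as a source of pseudorandom bits, in the spirit of [23], and arrange these bits in a tree, as in [24]. We may assume that $n$ is large in terms of $k$, since otherwise exhaustive search takes time $F(k)$.

It suffices to find one relevant feature of a nonconstant $k$-junta with high probability [21]. Indeed, for each assignment to the features found so far, we can keep the examples matching it, resample those features, and repeat the search if the labels are not constant. This costs a factor depending only on $k$.

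*1) The rule set:* Fix a nonconstant predicate $P:\{0,1\}^k\to\{0,1\}$. Let $p$ be its mean, so that $2^{-k}\le p\le1-2^{-k}$. A *key* $\kappa$ is an ordered list of $k$ distinct features, and $P_\kappa(x)$ is $P$ applied to those features of $x$. Put $r=2^kn$.

Take a binary tree of depth $d\le n$ with $M=2^d$ leaves, and give its root a uniform string in $\{0,1\}^n$. For each level $1\le\ell\le d$, direction $a\in\{0,1\}$, and indices $i\le n$, $j\le r$, draw an independent uniform key $\kappa(\ell,a,i,j)$. There are $T=2dnr$ keys.

If a node at depth $\ell-1$ has string $x$, its child in direction $a$ has the array
$$u_{i,0}=0,\qquad u_{i,j}=u_{i,j-1}\oplus P_{\kappa(\ell,a,i,j)}(x),\tag{6}$$
and the string $(u_{1,r},\dots,u_{n,r})$. The record of a leaf consists of its address, the root string, and the arrays along its path. Let $Z$ be the set of all records.

Each condition "if address bit $\ell$ equals $a$, then (6) holds" involves at most $k+3$ variables. Listing the violations of these conditions, and of the values in the root string, expresses $f_Z$ by at most $n+2^{k+3}T$ rules with at most $k+3$ antecedents each.

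The data distribution picks a uniform leaf. With probability $1/2$ it returns the leaf's record. Otherwise it returns a *decoy*, in which the last array is regenerated with independent Bernoulli($p$) increments. This distribution has a small sampler, so we have an $S$-task with $S=(2^kn)^{O(1)}$, independently of $d\le n$.

By Lemma 1, the extractor's output has length at most $K=\mathrm{poly}(S)\,M^{1-\varepsilon}$. Choose $M=(2^kn)^{O(1)}$ such that $M\ge16S^2(K+n)$. For large $n$ we have $d\le n$.

*2) A test:* Given a list of records, build the model and run the weak extractor, within its time bound, on the distribution just described. Estimate the error of its output to within $1/(8S)$, with confidence $0.99$. Accept if the output has length at most $K$ and the estimate is at most $1/2-1/(2S)$. A list generated by (6) is accepted with probability at least $0.7$.

Call a list *ideal* if all increments in (6), at all nodes, are replaced by independent Bernoulli($p$) bits. We show that an ideal list is rarely accepted.

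Fix everything above the last level. For a circuit $h$, let $\bar a$ be the probability that it outputs $1$ on a random decoy. The last arrays of the $M$ records are independent and have the same law as those of the decoys. By Hoeffding's inequality and a union bound, except with probability
$$2^{K+1}e^{-M/(8S^2)}\le e^{-n},$$
every $h$ of length at most $K$ outputs $1$ on at least a fraction $\bar a-1/(4S)$ of the records.

Records have label $0$. A decoy has label $1$ unless it equals its leaf's record, which has probability at most $(1-2^{-k})^{nr}\le e^{-n^2}$. So every such $h$ has error at least
$$\frac12\Big(\bar a-\frac1{4S}\Big)+\frac12\big(1-\bar a-e^{-n^2}\big)\;\ge\;\frac12-\frac1{4S}.$$
Hence an ideal list is accepted with probability at most $0.1$.

*3) Inserting the examples:* Order the keys by level. In hybrid $\tau$, replace all values produced by the first $\tau$ keys with independent Bernoulli($p$) bits. For some $\tau$, the acceptance probabilities of hybrids $\tau-1$ and $\tau$ differ by at least $0.6/T$.

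Let key $\tau$ belong to level $\ell$. In both hybrids, the bits of the strings at depth $\ell-1$ are independent, with bias at most $|1-2p|^r\le e^{-2n}$. Define a procedure $A_{P,\tau}$ on $2^{\ell-1}$ labelled examples as follows.

- Apply one uniform permutation of the features to all examples, and use the results as the strings at depth $\ell-1$.
- Generate the ideal part of the tree conditionally on these strings. Each row of increments at depth $\ell-1$ is conditioned only on its parity, so $n$ rounds of rejection sampling suffice, up to error $2^{-\Omega(n)}$.
- Use the labels as the values produced by key $\tau$. Treat the other keys as in the two hybrids, and run the test.

Suppose the target junta has predicate $P$. Its examples then produce hybrid $\tau-1$, because the permutation makes its key uniform. Uniform examples with independent Bernoulli($p$) labels produce hybrid $\tau$. Both statements hold up to statistical error $Mn2^{-\Omega(n)}\le1/(20T)$. Thus $A_{P,\tau}$ separates these two kinds of examples with advantage at least $1/(2T)$.

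*4) Finding a relevant feature:* Let $q_i$ be the acceptance probability of $A_{P,\tau}$ when the first $i$ features of every example are resampled and the labels are kept.

If feature $i$ is irrelevant, resampling it does not change the law of the examples. Then $q_i=q_{i-1}$, for every choice of $P$ and $\tau$. For the correct $P$ and $\tau$, we have $|q_0-q_n|\ge1/(2T)$, so some $i$ satisfies
$$|q_i-q_{i-1}|\ge\frac1{2Tn}.$$

Estimate every $q_i$ to within $1/(10Tn)$, for all nonconstant predicates $P$ and all $\tau\le T$. With high probability, some estimated difference exceeds $1/(4Tn)$, and every such difference identifies a relevant feature. The running time is $2^{2^k}(2^kn)^{O(1)}$, with an exponent depending only on the extractor. ∎

## REFERENCES

[1] R. Andrews, J. Diederich, and A. B. Tickle, "Survey and critique of techniques for extracting rules from trained artificial neural networks," *Knowledge-Based Systems*, vol. 8, no. 6, 1995.

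[2] M. W. Craven, "Extracting comprehensible models from trained neural networks," Ph.D. dissertation, University of Wisconsin–Madison, 1996.

[3] J. Chorowski and J. M. Zurada, "Extracting rules from neural networks as decision diagrams," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, 2011.

[4] W. Shi, A. Shih, A. Darwiche, and A. Choi, "On tractable representations of binary neural networks," arXiv:2004.02082, 2020.

[5] S. Bassan, Y. Y. Elboher, T. Ladner, M. Althoff, and G. Katz, "Explaining, fast and slow: Abstraction and refinement of provable explanations," arXiv:2506.08505, 2025.

[6] M. Soltanalian, "Random parameter noise does not make exact ReLU verification easy," arXiv:2607.14375, 2026.

[7] N. H. Bshouty, "Exact learning Boolean functions via the monotone theory," *Information and Computation*, vol. 123, no. 1, 1995.

[8] J. C. Jackson, "An efficient membership-query algorithm for learning DNF with respect to the uniform distribution," *Journal of Computer and System Sciences*, vol. 55, no. 3, 1997.

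[9] R. Gavaldà and D. Guijarro, "Learning ordered binary decision diagrams," in *Proc. Algorithmic Learning Theory*, 1995.

[10] E. Boix-Adserà, "Towards a theory of model distillation," arXiv:2403.09053, 2024.

[11] D. Angluin and M. Kharitonov, "When won't membership queries help?" *Journal of Computer and System Sciences*, vol. 50, no. 2, 1995.

[12] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," in *Proc. Conference on Learning Theory*, 2021.

[13] L. G. Valiant, "A theory of the learnable," *Communications of the ACM*, vol. 27, no. 11, 1984.

[14] S. A. Goldman, S. S. Kwek, and S. D. Scott, "Learning from examples with unspecified attribute values," *Information and Computation*, vol. 180, no. 2, 2003.

[15] V. Feldman, "Hardness of approximate two-level logic minimization and PAC learning with membership queries," *Journal of Computer and System Sciences*, vol. 75, no. 1, 2009.

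[16] M. Lepinski, S. Micali, and a. shelat, "Fair-zero knowledge," in *Proc. Theory of Cryptography Conference*, 2005.

[17] M. Blum, A. De Santis, S. Micali, and G. Persiano, "Noninteractive zero-knowledge," *SIAM Journal on Computing*, vol. 20, no. 6, 1991.

[18] U. Feige, D. Lapidot, and A. Shamir, "Multiple noninteractive zero knowledge proofs under general assumptions," *SIAM Journal on Computing*, vol. 29, no. 1, 1999.

[19] S. Goldwasser and S. Micali, "Probabilistic encryption," *Journal of Computer and System Sciences*, vol. 28, no. 2, 1984.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Information Processing Letters*, vol. 24, no. 6, 1987.

[21] E. Mossel, R. O'Donnell, and R. A. Servedio, "Learning functions of $k$ relevant variables," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

[22] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *Journal of the ACM*, vol. 62, no. 2, 2015.

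[23] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, "Cryptographic primitives based on hard learning problems," in *Proc. CRYPTO*, 1993.

[24] I. Damgård and J. B. Nielsen, "Expanding pseudorandom functions; or: From known-plaintext security to chosen-plaintext security," in *Proc. CRYPTO*, 2002.
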